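# The Exact Price of Compression in Sparse & High-Dimensional-Output Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Output compression replaces the $K$ regressions of a multi-output problem by $m\ll K$ regressions and a decoder. For $s$-sparse outputs, Li, Chen and Wang showed that $O(s\log K)$ Gaussian combinations increase the prediction loss by a factor of about 4 at most. We determine the best possible factor. Let $N$ be the smaller of the input and output dimensions, and suppose that $s\to\infty$, $s=N^{o(1)}$ and $m\sim 2s\ln N/\theta$. The minimax factor converges to a number $\rho_*(\theta)$ given by a scalar differential equation. If predictions must be $s$-sparse, it converges to $\max\{2,\rho_*(\theta)\}$. The lower bound holds for binary outputs, learned compression matrices and arbitrary decoders. Its proof extends the monotonicity of entropy to weakly dependent summands. The optimum is attained by a Gaussian matrix with randomly rescaled columns, whereas an i.i.d. Gaussian matrix is strictly suboptimal for every $\theta$.

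## 1 Introduction

Sparse & High-dimensional-Output REgression (SHORE) [10] predicts an output $y\in\mathbb R^K$ with at most $s$ nonzero entries from an input $x\in\mathbb R^d$. Under a sample distribution $\mathcal D$, a linear regressor $Z\in\mathbb R^{K\times d}$ has loss
$$\mathcal L(Z):=\mathbb E_{\mathcal D}\|y-Zx\|^2 .$$
Let $Z_*$ be its minimizer and $\widehat Z$ the least-squares estimate from a training set.

The compressed framework has two stages. The training stage draws $\Phi\in\mathbb R^{m\times K}$ and regresses $\Phi y$ on $x$, which gives $\widehat W=\Phi\widehat Z$. The prediction stage decodes $\widehat Wx$ into an output $\widehat y$. For Gaussian $\Phi$ with $m\gtrsim\delta^{-2}s\log K$, Theorem 4 of [10] shows that the best $s$-sparse fit satisfies, with high probability,
$$\mathbb E_{\mathcal D}\|\widehat y-y\|^2\le\frac4{1-\delta}\,\mathbb E_{\mathcal D}\|\Phi(y-\widehat Zx)\|^2 .$$
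The last expectation averages to $\mathcal L(\widehat Z)$ over $\Phi$. Thus the guarantee loses at least a factor 4 against the uncompressed regressor, and the design of better matrices is left open in [10]. This leads to the following question:

> *With $m$ compressed regressors, what is the smallest factor by which the prediction loss must grow, and which matrices attain it?*

### 1.1 Contributions and Paper Organization

We answer this question exactly in the limit $2s\ln N/m\to\theta$, where $N=\min\{d,K\}$.

**1.** We construct a distribution with binary outputs on which every linear map to $\mathbb R^m$, followed by any decoder, loses a factor $\rho_*(\theta)-o(1)$ (Theorem 1).

**2.** We give a data-independent matrix and a decoder that attain $\rho_*(\theta)$. With $s$-sparse predictions they attain $\max\{2,\rho_*(\theta)\}$, which is also optimal (Theorem 2 and Corollary 1). For example, factor 4 takes about $0.80\,s\ln N$ regressors, and factor 2 takes about $1.30\,s\ln N$.

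**3.** We show that the Gaussian matrix of [10] loses at least $e^\theta>\rho_*(\theta)$ with any decoder (Theorem 3).

Section 2 reviews earlier work. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. Proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb I$ for an indicator. Entropy, differential entropy, mutual information and relative entropy are $H,h,I,\mathrm{KL}$, in nats. The positive constants $c,C$ may depend on fixed parameters such as $\theta$ and $\rho$, but not on the dimensions or the data.

## 2 Literature Review

**Output compression.** Hsu, Kakade, Langford and Zhang [8] introduced compressed sensing to multi-label prediction. Their regret bounds have constant factors and require $\mathbb E[y|x]$ to be nearly sparse. The closest work, [10], assumes only that $y$ is sparse. Learned compressions appear in [3, 17, 20], and coherence-based excess risk bounds in [21]. Even without compression, hard thresholding can inflate the squared error by $(3+\sqrt5)/2$ [16]. *These works do not identify the optimal factor as a function of $m$.*

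**Sparse recovery.** Recovering a vector up to $1+\epsilon$ times its best $s$-term error takes $\Theta(\epsilon^{-1}s\log(K/s))$ measurements [6, 14]. Our hard instances build on the spikes-plus-noise instance of Price and Woodruff [14]. Reeves, Xu and Zadik [15] proved an all-or-nothing threshold for Gaussian matrices at large signal-to-noise ratio, and Theorem 3 rests on the same phenomenon. Unequal column powers come from sparse superposition codes [9]. We also use the restricted-run analysis of greedy selection [5, 19] and tail estimation by subsampling, as in [12]. *Recovering $\widehat Zx$ is a different task from predicting $y$. Through the triangle inequality, a $(1+\epsilon)$ recovery guarantee gives only the factor $(2+\epsilon)^2$.*

**Entropy inequalities.** Our lower bound follows the plan of Bergmans' converse for the Gaussian broadcast channel [2]. In our setting the receivers also see different numbers of spikes, which calls for the monotonicity of entropy of Artstein, Ball, Barthe and Naor [1]. Entropy power inequalities under dependence are developed and surveyed in [11]. *We need monotonicity when the total dependence is $o(m)$ nats in dimension $m$, and prove it by adapting Courtade's argument [4].*

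## 3 Main Results

### 3.1 The Price Function

**Assumption 1.** With $N=\min\{d,K\}$, we have
$$s\to\infty,\qquad \ln s=o(\ln N),\qquad \ln K=O(\ln N),\qquad 2s\ln N/m\to\theta\in(0,\infty).$$

**Definition 1.** For $\rho>1$, put $\varepsilon=\rho-1$ and let $V$ solve, on $[0,1]$,
$$V'(p)=\theta F(p,V(p)),\quad V(0)=0,\qquad F(p,V):=\sup_{0<r\le1}\Big\{\frac{\rho}{\varepsilon+rp}-\frac Vr\Big\}.\tag{1}$$
The *price* $\rho_*(\theta)$ is the unique $\rho$ for which $V(1)=1$.

Lemma 1 shows that $\rho_*$ is well defined and that
$$\frac{e^\theta-1}{\theta}-1\le\rho_*(\theta)\le\frac{e^\theta-1}{\theta},\qquad \frac16-o(1)\le\frac{\rho_*(\theta)-1}{\theta}\le\frac13+o(1)\ \text{ as }\theta\to0.\tag{2}$$
Whenever $\rho_*(\theta)\ge2$, it is the root $\rho$ of
$$\int_0^1\frac{\rho\,\theta e^{-\theta q}}{\rho-q}\,dq=1.\tag{3}$$

Both bounds use the maximizer $r(p)$ in (1) and the functions
$$f(p):=\frac{\rho\,r(p)}{\varepsilon+p\,r(p)},\qquad w(p):=\frac\rho\theta V'(p).$$

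### 3.2 Lower Bound for Arbitrary Compression

**Theorem 1.** *Suppose Assumption 1 holds and $1<\rho<\rho_*(\theta)$. For all large $N$, there is a distribution $\mathcal D$ with $s$-sparse outputs in $\{0,1\}^K$ such that*
$$\mathbb E_{\mathcal D}\|g(Wx)-y\|^2\ge\rho\,\mathcal L(Z_*)>0$$
*for every $W\in\mathbb R^{m\times d}$ and every measurable $g:\mathbb R^m\to\mathbb R^K$.*

Since $W$ and $g$ may depend on $\mathcal D$, the theorem covers learned compression with unlimited training data.

The proof is given in Appendix A.1. For each $p$ we build an instance with $s/r(p)$ spikes and noise-to-signal ratio $f(p)-1$. Attaining factor $\rho$ on it requires locating a fraction $p$ of the spikes. An entropy argument shows that no single $W$ meets all these demands.

### 3.3 A Matching Two-Stage Framework

Fix $\rho>\rho_*(\theta)$. The framework has an *unrestricted mode* and, when $\rho>2$, a *sparse mode*. By Lemma 1 and continuity, we can choose $\theta'>\theta$ so that the solution of (1) with parameters $(\rho,\theta')$ has $1/\rho\le V(1)<1$. In sparse mode we can also require $\theta'\ge5/4$ and $V(1)\ge2/\rho$, because (2) gives $\rho_*(5/4)<2$.

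For the upper bound, $V,f,w$ always refer to $(\rho,\theta')$. Then $w>0$ on $[0,1]$ and $f(1)=1$. Fix $\eta>0$ with
$$(1+\eta)^5\theta<(1-\eta)\theta'.\tag{4}$$

**Training stage.** Let $m_2=\lfloor\eta m\rfloor$, $m_1=m-m_2-2$ and $\zeta=(\ln N)^{-1/4}$. The matrix $\Phi$ stacks four independent blocks:

- $\Phi_1=\Gamma\,\mathrm{diag}(\sqrt{w(t_i)})$, where $\Gamma$ has i.i.d. columns $\gamma_i\sim\mathcal N(0,I_{m_1}/m_1)$ and the $t_i$ are i.i.d. uniform on $[0,1]$;
- $\Phi_2$, with $m_2$ rows and i.i.d. $\mathcal N(0,1/m_2)$ entries;
- a row $\phi_3$ of standard Gaussians, each kept with probability $\zeta/s$ and otherwise set to zero;
- a row $\phi_4$ of standard Gaussians.

**Prediction stage.** For an uncompressed regressor $Z$, the decoder receives $\Phi z$, where $z=Zx$. Let $[\cdot]_0^1$ denote clipping to $[0,1]$. For scalar $z$, define
$$\chi_\lambda(z,t)=\Big[\frac{w(t)z^2/\lambda-1}{\eta}\Big]_0^1,\quad p_\lambda(z)=\int_0^1\chi_\lambda(z,t)\,dt,\quad \alpha_\mu(z)=\Big[\frac{\rho z^2}{\mu}-\varepsilon\Big]_0^1,\quad\alpha_0\equiv1 .$$
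Given $J\subseteq[K]$, every $i\notin J$ is a *candidate* if $N=K$. Otherwise the candidates are the rows of $Z_{J^c}$ whose leverage score in that submatrix is at least $s^{-2}$.

**Algorithm 1.**

1. Set $\sigma^2=s\langle\phi_3,z\rangle^2$ and $b=\Phi_1z+\sigma\xi$, with fresh $\xi\sim\mathcal N(0,I_{m_1}/m_1)$.
2. Start from $J=\emptyset$, and let $v$ be the least-squares residual of $b$ on $\Gamma_J$. While some candidate has $|\langle\gamma_i,v\rangle|>\tau\|v\|$, where $\tau^2=2(1+\eta)\ln N/m_1$, add the first such candidate to $J$ and update $v$.
3. Let $\widehat z$ be the least-squares fit of $b$ by $\Phi_1$ supported on $J$. Let $\lambda$ be the least integer power of $1+\eta$ that is at least $(1+\eta)\tau^2\|v\|^2$. If $v=0$, take the limit $\lambda\downarrow0$.
4. Set $a_i=\chi_\lambda(\widehat z_i,t_i)\alpha_\mu(\widehat z_i)$. In unrestricted mode $\mu=0$. In sparse mode $\mu\ge0$ is the least value with $\sum_ia_i\le s$.
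5. Draw a set of at most $\lceil\sum_i a_i\rceil$ indices with inclusion probabilities $a_i$, by systematic sampling. On this set put $\widehat y_i=\widehat z_i\,f\big(\alpha_\mu(\widehat z_i)p_\lambda(\widehat z_i)\big)$, and elsewhere put $\widehat y_i=0$. Let $Q(y)$ be the mean of $\|\widehat y-y\|^2$ over this draw.
6. *(Safeguard.)* Let $\widetilde y$ minimize $\|\Phi_2\widetilde y-\Phi_2z\|$ over $s$-sparse vectors. If $Q(\widetilde y)>\Lambda\langle\phi_4,z-\widetilde y\rangle^2$, replace $\widehat y$ by $\widetilde y$. Here $\Lambda\to\infty$ sufficiently slowly.

Roughly, an entry $z_i$ is detected with probability $p_\lambda(z_i)$. The factor $f\ge1$ enlarges detected entries to compensate for the chance of missing them.

**Theorem 2.** *Suppose Assumption 1 holds and $\rho>\rho_*(\theta)$. Let $\mathcal D$ be any distribution with $s$-sparse outputs, and let $Z$ be any regressor independent of $\Phi$, such as $\widehat Z$. Averaged over its internal randomness, Algorithm 1 satisfies*
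$$\mathbb E_{\mathcal D}\|\widehat y-y\|^2\le(\rho+o(1))\,\mathcal L(Z),$$
*both in expectation over $\Phi$ and with probability $1-o(1)$ over $\Phi$. The $o(1)$ terms are uniform in $Z$ and $\mathcal D$. If $\rho>2$, the same holds in sparse mode, where $\widehat y$ is always $s$-sparse.*

The proof is given in Appendix A.2.

**Remark 1.** Lines 1–5 run in polynomial time. For each fixed $(x,y)$, they already give $Q(y)\le(\rho+o(1))\|Zx-y\|^2$ with probability $1-o(1)$. Line 6 solves the prediction problem of [10] by exhaustive search, and serves only to control the loss on the failure event. When $d<K$, the candidate rule needs access to $Z$. If $N$ is replaced by $K$ throughout, the same proof applies and the decoder needs only $\Phi$ and $\widehat Wx$.

**Corollary 1.** *Under Assumption 1, with the supremum taken over distributions having $s$-sparse outputs and $0<\mathcal L(Z_*)<\infty$,*
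$$\sup_{\mathcal D}\ \inf_{W\in\mathbb R^{m\times d},\,g}\frac{\mathbb E_{\mathcal D}\|g(Wx)-y\|^2}{\mathcal L(Z_*)}\longrightarrow\begin{cases}\rho_*(\theta)&\text{for unrestricted }g,\\ \max\{2,\rho_*(\theta)\}&\text{for $s$-sparse-valued }g.\end{cases}$$

*Proof.* Given Theorems 1 and 2, only the lower bound 2 remains. Let $x$ be a nonzero constant, and let $y$ indicate a uniform $s$-subset of $[s+1]$. Then $\mathcal L(Z_*)=s/(s+1)$. An $s$-sparse prediction omits a coordinate of mean $s/(s+1)$, which adds $s^2/(s+1)^2$ to the loss. ∎

### 3.4 Suboptimality of Gaussian Compression

**Theorem 3.** *Suppose Assumption 1 holds, $\Phi$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $\rho<e^\theta$. There is a distribution $\mathcal D$ with $s$-sparse outputs such that, with probability $1-o(1)$ over $\Phi$, every decoder $g$ satisfies*
$$\mathbb E_{\mathcal D}\|g(\Phi Z_*x)-y\|^2\ge\rho\,\mathcal L(Z_*)>0 .$$

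The proof is given in Appendix A.3. By (2), the Gaussian factor is more than $\theta$ times the optimal one. For target factors tending to 1, Gaussian compression needs at least $3-o(1)$ times the optimal number of rows.

## 4 Numerical Values

The table lists the limiting number of regressors needed for a target factor, in units of $s\ln N$. The entries come from (3) and Theorem 3, and are not simulation results.

| Target factor | 2 | 3 | 4 |
|---|---|---|---|
| Optimal compression (necessary and sufficient) | 1.30 | 0.95 | 0.80 |
| I.i.d. Gaussian compression (necessary) | 2.89 | 1.82 | 1.44 |

For $s$-sparse predictions there is a transition at $m\approx1.30\,s\ln N$. Beyond it, additional regressors do not improve the limiting worst-case factor.

## 5 Conclusion and Future Directions

Under Assumption 1, the tradeoff between the number of regressors and the prediction loss in SHORE is described exactly by $\rho_*$. Learning the compression does not improve the worst case, but rescaling the columns of a Gaussian matrix does.

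Three questions remain open. The first is the exact price for fixed $s$, or for $s$ polynomial in $N$. The second is whether the safeguard can run in polynomial time. The third is whether $\ln d$ can replace $\ln K$ without access to the uncompressed regressor.

## A Appendix

In both lower bounds we use at most $N$ coordinates of $x$ and $y$. The other coordinates of $y$ are zero. The other coordinates of $x$ are independent standard Gaussians, which we reveal to the decoder. The letters $G,G'$ denote standard Gaussian vectors.

### A.1 Proof of Theorem 1

Enlarging the row space only helps the decoder, so we may assume that $W\in\mathbb R^{m\times N}$ has orthonormal rows. All error terms below are uniform in $W$.

Let $\omega_1,\omega_2,\dots$ be i.i.d. uniform standard basis vectors of $\mathbb R^N$. Put $X_i=\sqrt N\,W\omega_i$, so that $\mathrm{Cov}(X_i)\preceq I_m$. For $s\le k\le Cs$ and fixed $\nu>0$, define
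$$x(k,\nu)=\sum_{i\le k}\omega_i+\sqrt{\nu k/N}\,G,\qquad b=\sqrt{N/k}\,Wx(k,\nu)=\frac1{\sqrt k}\sum_{i\le k}X_i+\sqrt\nu\,WG .$$
Write $\mathsf N(Y|U)=e^{2h(Y|U)/m}/(2\pi e)$ for the conditional entropy power. Then $\nu\le\mathsf N(b)\le1+\nu$.

**Step-1.** *We isolate the spikes that can be located.* Let $q=\mathbb E[\omega_1|b]$. Call a position $i$ *listed* if $q_i\ge k^{-2}$, so at most $k^2$ positions are listed. Let $P$ be the probability that $\omega_1$ is listed.

By exchangeability, $kq_i$ is the conditional mean number of spikes at $i$. It is therefore at most $1+k\,\mathbb P(\text{two spikes coincide}\mid b)$. Splitting $\sum_iq_i\cdot kq_i$ into listed and unlisted positions gives
$$k\,\mathbb E\|q\|^2\le P+k^3/N+1/k=P+o(1).\tag{5}$$

Let $U_i=\omega_i$ if $\omega_i$ is listed, and $U_i=*$ otherwise. Write $U=(U_i)_{i\le k}$ and $\omega=(\omega_i)_{i\le k}$. Let $\Pi_U$ be the product law that fixes the revealed spikes and is uniform on the others. Then
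$$0\le\mathbb E\,\mathrm{KL}(\mathbb P_{\omega|U}\|\Pi_U)=I(\omega;U)-kP\ln N\le H(U)-kP\ln N\le k\ln2 .\tag{6}$$
Moreover, $H(U|\omega)\le k\ln2$ and $H(U|b)\le k\ln(k^2+1)=o(m)$. The identity in (6) also holds for the first $l\le k$ spikes, with a smaller relative entropy. Hence
$$I(U;b)=kP\ln N+o(m),\qquad I(U;\omega_1,\dots,\omega_l)\le lP\ln N+o(m).\tag{7}$$

**Step-2.** *We compare several instances.* Fix $T$, and take instances with $k_1\ge\dots\ge k_T$, $\nu_1\ge\dots\ge\nu_T>0$ and $2k_j\ln N/m\to\kappa_j$. Let $b_j$ and $P_j$ be as in Step-1. Put $b'(l,\nu)=l^{-1/2}\sum_{i\le l}X_i+\sqrt\nu\,G'$, with $G'$ independent of everything else.

Take $U$ from instance $j-1$. Up to additive $o(1)$ terms,
$$\begin{aligned}
\mathsf N(b_{j-1})e^{-\kappa_{j-1}P_{j-1}}=\mathsf N(b_{j-1}|U)&\ge\mathsf N(b'(k_{j-1},\nu_{j-1})|U)\\
&\ge\mathsf N(b'(k_{j-1},\nu_j)|U)+\nu_{j-1}-\nu_j\\
&\ge\mathsf N(b'(k_j,\nu_j)|U)+\nu_{j-1}-\nu_j\\
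&\ge\mathsf N(b_j)e^{-\kappa_jP_{j-1}}+\nu_{j-1}-\nu_j .
\end{aligned}$$
The equality and the last inequality use (7). The first inequality is Lemma 3. The second is the conditional entropy power inequality $\mathsf N(Y+\sqrt\delta G'|U)\ge\mathsf N(Y|U)+\delta$, valid for $G'$ independent of $(Y,U)$ [2]. The third is Lemma 4, which applies by (6).

Set $E_j=\mathsf N(b_j)e^{-\kappa_jP_j}-\nu_j$, $E_0=1$ and $P_0=0$. We have shown that
$$E_{j-1}\ge(E_j+\nu_j)e^{\kappa_j(P_j-P_{j-1})}-\nu_j-o(1)\qquad(1\le j\le T),$$
where the case $j=1$ is the bound $\mathsf N(b_1)\le1+\nu_1$. Lemma 3 and (7) also give $E_T\ge-o(1)$.

Let $A_j=\sum_{i\le j}\kappa_i(P_i-P_{i-1})$ and $\nu_{T+1}=0$. Multiplying by $e^{A_{j-1}}$ and summing over $j$ yields
$$\Psi(P):=\sum_j\nu_j(e^{A_j}-e^{A_{j-1}})=\sum_j(\nu_j-\nu_{j+1})(e^{A_j}-1)\le1+o(1).\tag{8}$$
Since $A_j=\kappa_jP_j+\sum_{i<j}(\kappa_i-\kappa_{i+1})P_i$, the function $\Psi$ is convex and nondecreasing in each coordinate.

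**Step-3.** *We choose the instances.* As $\rho<\rho_*(\theta)$, Lemma 1 gives $\bar p<1$ with $V(\bar p)>1$ and $V'>0$ on $[0,\bar p]$. By concavity $V(p)\ge p$ there, so $f>1$ by (14). Set
$$p_j=j\bar p/T,\qquad r_j=r(p_j),\qquad k_j=\lceil s/r_j\rceil,\qquad\nu_j=f(p_j)-1 .$$
By Lemma 1(b) these are ordered as Step-2 requires, and $\kappa_j=\theta/r_j$.

Let $A(p)=\theta\int_0^p dt/r(t)$. Since $V'=\theta(f-V)/r$, we have $((V-1)e^A)'=(f-1)(e^A)'$. Thus, as $T\to\infty$,
$$\Psi(p_1,\dots,p_T)\to\int_0^{\bar p}(f-1)\,de^A=1+(V(\bar p)-1)e^{A(\bar p)}>1 .$$
Fix $T$ with $\Psi(p_1,\dots,p_T)>1$, and let $\beta_j\ge0$ be the partial derivatives of $\Psi$ at this point. By convexity and (8), for large $N$ and every $W$,
$$\sum_j\beta_j(p_j-P_j)\ge c>0.\tag{9}$$

**Step-4.** *We pass to prediction loss.* Under $\mathcal D_j$, let $x=\frac{r_j}{f(p_j)}x(k_j,\nu_j)$, and let $y$ indicate the positions of $\omega_1,\dots,\omega_s$. This $y$ differs from $\sum_{i\le s}\omega_i$ by $o(1)$ in mean square. Expanding the square gives
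$$\mathbb E_{\mathcal D_j}\|x-y\|^2=s\Big(1-\frac{r_j}{f(p_j)}\Big)+o(s)=\frac{s(1-r_jp_j)}{\rho}+o(s).$$
By (5), every predictor based on $Wx$ has loss at least
$$s-s^2\,\mathbb E\|q\|^2-o(s)\ge s(1-r_jP_j)-o(s).$$
Let $\mathcal D$ be the mixture of the $\mathcal D_j$ with weights proportional to $\beta_j/r_j$. It does not depend on $W$. By (9),
$$\mathbb E_{\mathcal D}\|g(Wx)-y\|^2-\rho\,\mathbb E_{\mathcal D}\|x-y\|^2\ge cs-o(s)>0 .$$
Finally, $\mathcal L(Z_*)\le\mathbb E_{\mathcal D}\|x-y\|^2$. It is positive because $x$ has a density while $y$ is discrete and nonzero. ∎

### A.2 Proof of Theorem 2

Fix $z=Zx$ and an $s$-sparse $y$, and put $B=\|z-y\|^2$ and $u_i=\sqrt{w(t_i)}\,z_i$. "With high probability" means with probability $1-o(1)$, uniformly in $Z,x,y$.

**Step-1.** *The added noise is small, yet it masks all but a few entries.* Let $A$ index the $M=\lceil s/\zeta^2\rceil=o(m)$ largest entries of $z$ in absolute value. With high probability,
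$$\sigma^2\le\sqrt\zeta\,B,\qquad\max_{i\notin A}z_i^2\le\sqrt\zeta\,\sigma^2/s.\tag{10}$$
For the first bound, $\phi_3$ vanishes on the support of $y$ with probability at least $1-\zeta$. Conditionally on this, $\sigma^2$ has mean at most $\zeta B$, and Markov's inequality applies. For the second, with high probability $\phi_3$ keeps at least $1/(2\zeta)$ indices of $A$. Given such a kept set, $\langle\phi_3,z\rangle$ is Gaussian with variance at least $\max_{i\notin A}z_i^2/(2\zeta)$.

**Step-2.** *We analyze the greedy selection.* Condition on the $t_i$ and on $\phi_3$ satisfying (10). Put $R_0=\|u_{A^c}\|^2+\sigma^2$. Then $b=\Gamma_Au_A+\sqrt{R_0}\,g$, where $g\sim\mathcal N(0,I/m_1)$ is independent of $\Gamma_A$. The Gaussian matrix $(\Gamma_A\,|\,g)$ has $o(m_1)$ columns, so with high probability all its singular values are $1+o(1)$.

Consider the run of line 2 that may select only candidates in $A$. It is determined by $(\Gamma_A,g)$. Given these, each $\gamma_i$ with $i\notin A$ is Gaussian with covariance at most $I/m_1$. Its mean is $u_ig/\sqrt{R_0}$, or zero if $R_0=0$. By (10), this mean has norm $o(s^{-1/2})=o(\tau)$.

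At any step of this run, such an index therefore passes the test with probability at most $2N^{-1-\eta+o(1)}$. There are at most $M+1$ steps. Each has at most $Ns^2$ candidates, because leverage scores sum to at most $d$. By a union bound, the true run equals the restricted run with high probability, and then $J\subseteq A$.

Let $R=\|u_{J^c}\|^2+\sigma^2\ge R_0$. The singular value estimate gives
$$\|v\|^2=(1+o(1))R,\qquad\|\widehat z_J-z_J\|^2=o(R),\qquad\sum_{i\in A\setminus J}(\langle\gamma_i,v\rangle-u_i)^2=o(R).$$
If $R=0$, then $\widehat z=z$, and summing Lemma 2 with $\lambda\downarrow0$ gives (13) below. So assume $R>0$. Then
$$cR\le s\lambda\le\big((1+\eta)^3\theta/(1-\eta)+o(1)\big)R.$$

Call $i\notin J$ *missed* if $u_i^2>\lambda$. A missed index lies in $A$, by (10). It is also a candidate, since a non-candidate has $z_i^2\le\|z_{J^c}\|^2/s^2\le CR/s^2$. The stopping rule therefore gives $|\langle\gamma_i,v\rangle|\le|u_i|/\sqrt{1+\eta}$. It follows that the missed indices have $\sum u_i^2=o(R)$.

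Define $z'$ to equal $\widehat z$ on $J$, zero on missed indices, and $z$ elsewhere. With $\vartheta=\theta'/(1+\eta)$, condition (4) yields
$$\|z'-z\|^2=o(s\lambda),\qquad\vartheta\sum_iw(t_i)z_i'^2\big(1-\chi_\lambda(z_i',t_i)\big)\ge(1+\eta+c)s\lambda-\vartheta\sigma^2,\tag{11}$$
because the sum is at least $R-\sigma^2-o(R)$.

**Step-3.** *We average over the column weights.* For scalars $z,y$, abbreviate $\chi=\chi_\lambda(z,t)$, $p=p_\lambda(z)$, $\alpha=\alpha_\mu(z)$ and $f=f(\alpha p)$. Define
$$\Xi(z,y,t)=\chi\alpha\big((fz-y)^2+\mu\big)+(1-\chi\alpha)y^2+\vartheta w(t)z^2(1-\chi).\tag{12}$$
Its centered version $\Delta=\Xi-\int_0^1\Xi\,dt$ equals
$$(\chi-p)\,\alpha\,(f^2z^2-2fzy+\mu)+\vartheta z^2\Big(w(t)(1-\chi)-\int_0^1w(1-\chi)\,dt\Big).$$
Both terms vanish for $z^2\ge C\lambda$. The first also vanishes unless $z^2\ge c\lambda$ and $\mu\le C\lambda$. Since $f$ is Lipschitz, $\Delta$ is Lipschitz in $z$ and $\mu$, and almost everywhere
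$$|\Delta|+\lambda|\partial_\mu\Delta|+|z||\partial_z\Delta|\le C|z|(|z|+|y|)\,\mathbb I(z^2\le C\lambda).$$

For fixed $\lambda$ and $\mu$, both $S_\lambda(\mu)=\sum_i\Delta(z_i,y_i,t_i)$ and $\partial_\mu S_\lambda$ are sums of independent centered terms. Using $\sup_\mu|S_\lambda|\le|S_\lambda(0)|+\int_0^{C\lambda}|\partial_\mu S_\lambda|\,d\mu$, we get
$$\mathbb E\sup_\mu S_\lambda^2\le C\lambda B+C\sum_{i:\,y_i\ne0}z_i^4\,\mathbb I(z_i^2\le C\lambda).$$
Divide by $(B+s\lambda)^2$ and sum over all integer powers $\lambda$ of $1+\eta$. The resulting geometric series total at most $C/s$. Hence, with high probability, $|S_\lambda(\mu)|\le s^{-1/4}(B+s\lambda)$ for all such $\lambda$ and all $\mu$ simultaneously.

We also have $|\partial_z\Delta|\le C(|z-y|+\sqrt\lambda\,\mathbb I(y\ne0))$. By Cauchy–Schwarz and (11), replacing $z$ by $z'$ changes $S_\lambda$ by $o(B+s\lambda)$.

Now sum (12) at $z'$, using the algorithm's $\lambda$ and $\mu$. Here $\chi\alpha=a_i$ for every $i$, and $\mu\sum_ia_i=\mu s$. Lemma 2 and (11) give
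$$Q(y)+\mu s+(1+\eta+c)s\lambda-\vartheta\sigma^2\le\rho B+(1+\eta)s\lambda+\mu s+o(B+s\lambda).$$
By (10), it follows that with high probability
$$Q(y)\le(\rho+o(1))B.\tag{13}$$

**Step-4.** *We control the failure event.* Let $\varsigma$ be the least singular value among the $2s$-column submatrices of $\Phi_2$. Optimality of $\widetilde y$ gives $\|\widetilde y-y\|\le2\|\Phi_2(z-y)\|/\varsigma$.

For $n\ge k\ge2$, an $n\times k$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries has least singular value at most $t$ with probability at most $(ent/(n-k+1))^{n-k+1}$ [7, Proposition A.3]. Since $K^{2s}\le C^{m_2}$, a union bound gives $\mathbb P(\varsigma\le t)\le(Ct)^{m_2/2}$. Thus $\mathbb E\varsigma^{-8}\le C$, and so $\mathbb E\|\widetilde y-y\|^4\le CB^2$.

Let $\widetilde Q$ equal $\|\widetilde y-y\|^2$ if the safeguard fires, and $Q(y)$ otherwise. The function $\sqrt Q$ is 1-Lipschitz, so the test in line 6 ensures $\mathbb E\widetilde Q^2\le C\Lambda^2B^2$.

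Apply (13) to the best $s$-term approximation $y^\circ$ of $z$. As $\|z-y^\circ\|\le\|z-\widetilde y\|$, we get $Q(\widetilde y)\le C\|z-\widetilde y\|^2$ with high probability. The safeguard therefore fires with probability at most $C\Lambda^{-1/2}+o(1)$. Applying Cauchy–Schwarz on this event and on the failure event of (13),
$$\mathbb E(\widetilde Q-\rho B)_+\le\big(C\Lambda^{-1/4}+\Lambda\cdot o(1)\big)B .$$
This is $o(B)$ if $\Lambda\to\infty$ slowly enough. Integrating over $\mathcal D$ and using Jensen's and Markov's inequalities completes the proof. ∎

### A.3 Proof of Theorem 3

**Step-1.** *We reduce to white noise.* Choose $0<\nu'<\nu$ with $\rho<1+1/\nu<1+1/\nu'<e^\theta$. Take $s$ blocks of $M=\lfloor N/s\rfloor$ coordinates. Independently in each block, give $y$ one entry $\pm1$ with uniform position and sign. Let $x=y+\sqrt{\nu/M}\,G$.

On these coordinates $Z_*=I/(1+\nu)$, and $\mathcal L(Z_*)=s\nu/(1+\nu)$. The Bayes loss given $\Phi x$ never exceeds $s$. It therefore suffices to show that its mean over $\Phi$ is $(1-o(1))s$.

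Restrict $\Phi$ to these columns and rescale its entries to variance $1/s$. With high probability, the noise covariance $(\nu/M)\Phi\Phi^\top$ dominates $\nu'I_m$. So we may give the decoder the more informative observation $b=\Phi y+\sqrt{\nu'}\,G'$, together with the signs. Its Bayes loss is $s-\mathbb E\langle y,y'\rangle$, where $y'$ is a posterior sample.

**Step-2.** *The overlap is small.* Let $\varphi_t$ be the density of $\mathcal N(0,tI_m)$, and fix $\delta>0$. The posterior probability of $\langle y,y'\rangle\ge\delta s$ is
$$\frac{M^{-s}\sum_{y':\langle y,y'\rangle\ge\delta s}\varphi_{\nu'}(b-\Phi y')}{M^{-s}\sum_{y'}\varphi_{\nu'}(b-\Phi y')}.$$
The denominator is the conditional density of $b$. It is therefore at least $e^{-\sqrt m}\varphi_{1+\nu'}(b)$, except with probability at most $e^{-\sqrt m}$.

For the numerator, condition on $y$, $G'$ and the $s$ columns in the support of $y$. Since $s=o(m)$, with high probability
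$$\|b-\Phi y_T\|^2=(1+o(1))\,m\,(1-|T|/s+\nu')$$
for all sets $T$ of blocks. If $y'$ agrees with $y$ exactly on $T$, with $|T|=as$, then its term has conditional mean
$$\varphi_{1-a+\nu'}(b-\Phi y_T)=\varphi_{1+\nu'}(b)\exp\Big\{\frac m2\ln\frac{1+\nu'}{1-a+\nu'}+o(m)\Big\}.$$
By convexity, the logarithm is at most $a\ln(1+1/\nu')$. Such $y'$ form a fraction at most $M^{-as}=e^{-am\theta/2+o(m)}$ of all possibilities, and there are $2^s=e^{o(m)}$ sets $T$. By Markov's inequality, the numerator is at most $e^{-cm}\varphi_{1+\nu'}(b)$ with high probability. As $\delta$ is arbitrary, $\mathbb E\langle y,y'\rangle=o(s)$. ∎

### A.4 Technical Lemmas

#### A.4.1 Properties of the price function

**Lemma 1.**

*(a) Equation (1) has a unique solution. The value $V(1)$ is continuous in $(\rho,\theta)$, strictly decreasing in $\rho$, and equal to 1 for exactly one $\rho$. If $V(1)<1$, then $V'>0$ on $[0,1]$. If $V(1)=1$, then $V'>0$ on $[0,1)$. If $V(1)>1$, there is $\bar p<1$ with $V(\bar p)>1$ and $V'>0$ on $[0,\bar p]$.*

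*(b) Suppose $V'>0$ on $[0,\bar p)$. On $[0,\bar p]$, the function $V$ is concave and $w,f,r$ are Lipschitz. Moreover, $w$ and $f$ are nonincreasing, $r$ is nondecreasing with $r(0+)=\min\{1,\sqrt{\varepsilon\theta}\}$, and*
$$f=\min\Big\{\sqrt{\frac{\rho V}p},\frac\rho{\varepsilon+p}\Big\},\qquad pf^2+\frac{(\rho-pf)^2}\varepsilon=\rho V+w.\tag{14}$$

*(c) Statements (2) and (3) hold.*

*(d) If $\rho\ge2$, $\theta\ge5/4$ and $2/\rho\le V(1)<1$, then $f=\rho/(\varepsilon+p)$ and $\rho V\ge pf^2+p$ on $[0,1]$.*

*Proof.* (a) Maximizing over $r$ gives
$$F=\begin{cases}(\sqrt\rho-\sqrt{pV})^2/\varepsilon&\text{if }V(\varepsilon+p)^2\le\rho p,\\ \rho/(\varepsilon+p)-V&\text{otherwise, with }r=1,\end{cases}$$
and also gives (14). Thus $F$ is continuous, of linear growth, nonincreasing in $p$ and $V$, and positive at $V=0$. Existence, uniqueness and continuous dependence follow. For $p<1$, $F$ is strictly decreasing in $\rho$, and it is locally Lipschitz in $V>0$. Comparison then shows that $V(1)$ is strictly decreasing in $\rho$.

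The bounds $\rho/(\varepsilon+p)-V\le F\le\rho/\varepsilon-V$ show that $V(1)\to\infty$ as $\rho\downarrow1$, and that $V(1)<1$ for large $\rho$. They also give $V'\ge\theta(1-V)$, strictly for $p<1$. This implies the statements about $V'$.

(b) Monotonicity of $F$ makes $V'$ nonincreasing. Hence $V(p)/p$ is nonincreasing, starts at $V'(0)=\theta\rho/\varepsilon$, and stays bounded away from zero. So $f$ is nonincreasing and $\sqrt{pV}$ is Lipschitz. Consequently $V'$, $V(p)/p=\int_0^1V'(tp)\,dt$, $f$ and $r=\varepsilon f/(\rho-pf)$ are Lipschitz, and the value of $r(0+)$ follows.

Where $r<1$, put $a=\sqrt{pV/\rho}$ and $\ell=pV'/V$. Then $\ell\ge V'/V'(0)=(1-a)^2$, so
$$\frac{d\ln r}{d\ln p}=\frac{\ell-1+2a}{2(1-a)}\ge0 .$$
Since $r$ is continuous and at most 1, it is nondecreasing.

(c) Let $\rho=\rho_*(\theta)$, so that $p\le V\le1$. Cauchy–Schwarz gives $\rho^2/(\varepsilon+rp)\le p/r+(\rho-p)^2/\varepsilon$. Hence
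$$1+\frac{1-p}\rho-V\le F\le\frac{(\rho-p)^2}{\rho\varepsilon}+\frac p\rho-V\le1+\frac{1-p}\varepsilon-V .$$
Integrating, with $V(1)=1$, gives $\varepsilon\le(e^\theta-1-\theta)/\theta\le\rho$.

As $\theta\to0$ we thus have $\varepsilon\to0$. Now $\varepsilon/\theta=\int_0^1\varepsilon F\,dp$ and $0\le\varepsilon F(p,1)\le\varepsilon F\le(\sqrt\rho-p)^2$, while $\varepsilon F(p,1)\to(1-\sqrt p)^2$ on $(0,1)$. Integration gives the constants $1/6$ and $1/3$.

If $\rho_*\ge2$, then $\theta>5/4$, so $r\equiv1$ by (b). Equation (1) is then linear, and solving it gives (3).

(d) Again $r\equiv1$. Put $t=\varepsilon+p$ and $Y=e^{\theta p}(V-\rho p/t^2-p/\rho)$. Then
$$t^2e^{-\theta p}Y'=\theta\rho\varepsilon+\rho-2\rho\varepsilon/t-(1+\theta p)t^2/\rho .$$
This is concave in $p$. It is nonnegative at $p=0$ because $\theta\ge5/4\ge1/\varepsilon+\varepsilon/\rho^2$. So $Y$ attains its minimum at an endpoint. Since $Y(0)=0$ and $Y(1)\ge0$, we get $Y\ge0$. ∎

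#### A.4.2 Lemma for the proof of Theorem 2

**Lemma 2.** *Let $\mu=0$ in unrestricted mode, and let $\mu\ge0$ be arbitrary in sparse mode. For all real $z,y$ and $\lambda>0$, the function (12) satisfies*
$$\int_0^1\Xi(z,y,t)\,dt\le\rho(z-y)^2+\big((1+\eta)\lambda+\mu\big)\,\mathbb I(y\ne0).$$

*Proof.* The function $\chi$ is nonincreasing in $t$ and has integral $p$. Where $0<\chi<1$, the weight $w$ varies by a factor of at most $1+\eta$. Therefore
$$\vartheta\int_0^1w(1-\chi)\,dt\le\theta'\int_p^1w\,dt=\rho-w(1)-\rho V(p),\tag{15}$$
where we used (14) at $p=1$. Also, $w(p)z^2\le(1+\eta)\lambda$ whenever $p<1$. Put $q=\alpha p$.

Suppose $y=0$. By (15), it suffices to show that $q(f(q)^2z^2+\mu)\le\rho V(p)z^2$. For $\mu=0$ this follows from (14). In sparse mode, $\alpha\mu\le z^2$, and $qf(q)^2\le pf(p)^2$ because $\varepsilon\ge1$. The claim then follows from Lemma 1(d).

Suppose $y\ne0$. Maximizing over $y$ and using (14) gives
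$$q(f(q)z-y)^2+(1-q)y^2-\rho(z-y)^2\le\big(\rho V(q)+w(q)-\rho\big)z^2 .$$
We claim that
$$\big(\rho V(q)+w(q)\big)z^2+\mu q\le\big(\rho V(p)+w(p)\big)z^2+\mu .$$
This is clear if $\alpha=1$. Otherwise we are in sparse mode, where $\rho V(p)+w(p)=\rho^2/(\varepsilon+p)$ and $\mu\ge\rho z^2/(\varepsilon+\alpha)$. The claim then reduces to
$$\frac{\rho p}{\varepsilon+p}(1-\alpha)(\varepsilon+\alpha)\le(1-q)(\varepsilon+q).$$
This holds because the fraction is at most 1 and $(1-t)(\varepsilon+t)$ decreases on $[0,1]$.

Adding (15), we find that $\int\Xi\,dt-\rho(z-y)^2\le(w(p)-w(1))z^2+\mu\le(1+\eta)\lambda+\mu$. ∎

#### A.4.3 Lemmas for the proof of Theorem 1

The first lemma uses the Wasserstein continuity method of [13].

**Lemma 3** (Refreshing the noise). *Let $\omega$ and $U$ take finitely many values, and let $X=X(\omega)\in\mathbb R^m$. Let $G$ be independent of $\omega$, with $I(G;U|\omega)\le D\le m$, and let $G'$ be independent of $(\omega,U)$. Then, for $\nu>0$,*
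$$h(X+\sqrt\nu G\mid U)\ge h(X+\sqrt\nu G'\mid U)-C\sqrt{mD}.$$

*Proof.* Call the two sums $b$ and $b'$, and let $e^{-\varphi}$ be the conditional density of $b'$ given $U$. By data processing, $\mathbb E\,\mathrm{KL}(\mathbb P_{b|U}\|\mathbb P_{b'|U})\le D$. Hence $h(b|U)\ge\mathbb E\varphi(b)-D$.

Differentiating the Gaussian mixture gives $\nabla^2\varphi\preceq I/\nu$ and $\sqrt\nu\,\nabla\varphi(b')=\mathbb E[G'|b',U]$. By Jensen's inequality, $\mathbb E[e^{\nu\|\nabla\varphi(b')\|^2/4}\mid U]\le2^{m/2}$. The variational formula for relative entropy then gives $\nu\,\mathbb E\|\nabla\varphi(b)\|^2\le4D+2m$.

Talagrand's inequality [18] states that $W_2^2(\mathbb P,\mathcal N(0,I))\le2\,\mathrm{KL}(\mathbb P\|\mathcal N(0,I))$. Applied conditionally on $(\omega,U)$, it gives a coupling with $\mathbb E\|G-G'\|^2\le2D$. By Taylor's formula,
$$h(b'|U)=\mathbb E\varphi(b')\le\mathbb E\varphi(b)+\sqrt{2D(4D+2m)}+D .\qquad∎$$

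**Lemma 4** (Monotonicity of entropy under weak dependence). *Let $(\omega_i,U_i)_{i\le k}$ be exchangeable finite-valued pairs. Suppose the vectors $X_i=X(\omega_i)\in\mathbb R^m$ are independent with covariance at most $I_m$. Suppose also that, for some kernel $\Pi$,*
$$D:=\mathbb E\,\mathrm{KL}\Big(\mathbb P_{\omega|U}\,\Big\|\,\bigotimes_i\Pi_{U_i}\Big)=o(m).$$
*Let $ck\le l\le k$, fix $\nu>0$, and let $G'$ be independent of $(\omega,U)$. Then*
$$h\Big(\frac1{\sqrt k}\sum_{i\le k}X_i+\sqrt\nu G'\,\Big|\,U\Big)\ge h\Big(\frac1{\sqrt l}\sum_{i\le l}X_i+\sqrt\nu G'\,\Big|\,U\Big)-o(m).$$

*Proof.* Let $G_1,\dots,G_k$ be fresh standard Gaussian vectors. Put $Y_i=(\omega_i,G_i)$ and $a=l/k$. For $n\in\{l,k\}$ and $t\ge\nu$, define
$$\bar G_n=\frac1{\sqrt n}\sum_{i\le n}G_i,\qquad S_n=\frac1{\sqrt n}\sum_{i\le n}X_i+\sqrt t\,\bar G_n,\qquad\psi_n=\mathbb E[\bar G_n|S_n,U].$$
Write $|\psi|^2=\mathbb E\|\psi\|^2$. Then $|\psi_n|^2\le m$, and de Bruijn's identity reads $\partial_th(S_n|U)=|\psi_n|^2/(2t)$.

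**Step-1.** *We prove a maximal correlation bound for $\psi_k$.* Let $\bar\psi=\mathbb E[\psi_k|Y_{\le l},U]$. We claim that, uniformly in $t$,
$$|\bar\psi|^2\le a|\psi_k|^2+o(m).\tag{16}$$
Observe $\psi_k$ through a weak channel $O=\sqrt\gamma\,\psi_k+G_0$, with fresh standard Gaussian $G_0$ and $0<\gamma\le1/2$. Let
$$\phi(n)=\mathbb E\,\mathrm{KL}\Big(\mathbb P_{Y_{\le n}|O,U}\,\Big\|\,\bigotimes_{i\le n}\big(\Pi_{U_i}\otimes\mathcal N(0,I)\big)\Big).$$
By the chain rule, the $n$-th increment of $\phi$ is the divergence of $Y_n$ given $(Y_{<n},O,U)$ from its reference factor. Removing a conditioning variable can only decrease this divergence. Since $O$ is invariant under permutations of the pairs $(Y_i,U_i)$, exchangeability shows that the increments are nondecreasing. Thus $\phi(l)\le a\phi(k)$, and
$$I(Y_{\le l};O|U)\le\phi(l)\le a\big(I(Y_{\le k};O|U)+D\big)\le\frac{a\gamma}2|\psi_k|^2+D .$$

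For a lower bound, let $\psi'$ be a copy of $\psi_k$, conditionally independent given $U$. The inequality $\mathrm{KL}\le\ln(1+\chi^2)$ and Jensen's inequality give
$$\mathrm{KL}(\mathbb P_{O|U}\|\mathcal N(0,I))\le\ln\mathbb E[e^{\gamma\langle\psi_k,\psi'\rangle}|U]\le\ln\mathbb Ee^{\gamma\langle G_1,G_0\rangle}=-\frac m2\ln(1-\gamma^2)\le m\gamma^2 .$$
Hence $h(O|U)\ge h(G_0)+\frac\gamma2|\psi_k|^2-m\gamma^2$. The Gaussian maximum entropy bound gives $h(O|Y_{\le l},U)\le h(G_0)+\frac\gamma2|\psi_k-\bar\psi|^2$. Subtracting,
$$I(Y_{\le l};O|U)\ge\frac\gamma2|\bar\psi|^2-m\gamma^2.$$
Letting $\gamma\to0$ slowly enough that $D/\gamma=o(m)$ proves (16).

**Step-2.** *We compare Fisher informations.* Let $\widetilde\psi=\mathbb E[\bar G_l|S_l,Y_{>l},U]$. The vector $S_k$ is a function of $(S_l,Y_{>l})$, and $\bar G_l-\sqrt a\,\bar G_k$ is independent of $(S_k,U)$. Therefore
$$\sqrt a\,|\psi_k|^2=\mathbb E\langle\psi_k,\bar G_l\rangle=\mathbb E\langle\psi_k,\widetilde\psi\rangle\le|\bar\psi|\,|\psi_l|+\sqrt m\,|\widetilde\psi-\psi_l| .$$
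By (16) and the arithmetic–geometric mean inequality,
$$|\psi_k|^2\le|\psi_l|^2+C\sqrt m\,|\widetilde\psi-\psi_l|+o(m).\tag{17}$$
De Bruijn's identity also gives $-\partial_tI(S_l;Y_{>l}|U)=|\widetilde\psi-\psi_l|^2/(2t)$. Consequently
$$\int_\nu^\infty|\widetilde\psi-\psi_l|^2\,\frac{dt}{2t}\le I(\omega_{\le l};\omega_{>l}|U)\le D .$$

**Step-3.** *We integrate.* Fix $t_1>\nu$. By (17) and Cauchy–Schwarz, the difference $h(S_k|U)-h(S_l|U)$ increases by at most $o(m)$ as $t$ runs from $\nu$ to $t_1$. At $t=t_1$, the first entropy is at least $\frac m2\ln(2\pi et_1)$ and the second is at most $\frac m2\ln(2\pi e(1+t_1))$. So at $t=\nu$ the difference is at least $-\frac m2\ln(1+1/t_1)-o(m)$. As $t_1$ is arbitrary, the lemma follows. ∎
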